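# On the smallest fluctuations of $L_p$-errors of multivariate density estimators

Claude

*Autonomous unpublished manuscript*

Lower bounds are proven for the worst-case variance of the integrated $p$th power error ($1\le p<\infty$) of an arbitrary density estimator, over a Hölder ball of order $s>d/4$ in $\mathbb R^d$. We find the exact order of risk above which this variance can be of smaller order than for an optimally tuned kernel estimator. A uniformly consistent estimator can achieve this if and only if $p\notin\{4,6,8,\dots\}$. For $p=4$ the exponent $d/4$ cannot be lowered.

*Key words and phrases.* Density estimate, $L_p$-norm, variance of the loss, minimax lower bound, concentration function, $B$-spline.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with common density $f$, and let $\hat f_n$ be any estimator of $f$. We study the random fluctuations of

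$$I_n(p)=\int_A|\hat f_n(x)-f(x)|^p\,dx,\qquad A=[0,1]^d. \tag{1.1}$$

For densities of smoothness $s>0$, put

$$h_n=n^{-1/(2s+d)},\qquad r_n=h_n^s,\qquad w_n=r_n^ph_n^{d/2}=n^{-1/2}r_n^{p-1}. \tag{1.2}$$

Thus $h_n$ is the order of the optimal bandwidth and $r_n^p$ is the order of the minimax risk. Horváth (1991) considered kernel estimators with $d=s=2$. At the optimal bandwidth, his central limit theorem centers $I_n(p)$ at a functional of $f$ and divides by a sequence of order $w_n=n^{-(2p+1)/6}$. We ask whether some other estimator has fluctuations of smaller order, and how much accuracy must be given up to obtain one.

The known limit theorems concern particular estimators. For kernel estimators we refer also to Bickel and Rosenblatt (1973), Hall (1984), Csörgő and Horváth (1988), Beirlant and Mason (1995) and Giné, Mason and Zaitsev (2003). Lopuhaä and Musta (2019) found an additional term in the univariate limiting variance at the optimal bandwidth; only the order of the variance matters here. The order $w_n$, with $d=s=1$ and $p<5/2$, appears for monotone estimators as well [Durot (2007)]. Devroye (1991) gave concentration inequalities for $p=1$.

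The closest lower bounds known to us answer different questions. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the variance of an estimator, not the variance of its loss. Li (1989) and Cai and Guo (2018) show, in regression, that the data determine the loss only with limited precision. The centering in a limit theorem, however, may be any functional of the unknown $f$, and it need not be estimable.

Let $\|g\|_{(s)}$ be the Hölder norm on $\mathbb R^d$. It is the sum of the supremum norms of the derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Let
$$m=2\lfloor p/2\rfloor$$
be the largest even integer not exceeding $p$. Our assumptions are as follows.

(C1) $\mathcal F$ is the set of all densities $f$ with $\|f-f_0\|_{(s)}\le\delta$, where $\delta>0$ and $f_0$ is an infinitely differentiable, compactly supported density which is positive on $A$.

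(C2) Estimators are real valued, jointly measurable in $x$ and the sample, and belong to $L_p(A)$ for each sample. They may depend on $p$ and $\mathcal F$, and they need not be densities.

(C3) Either $p<4$, or $d<2s(m-2)$.

Condition (C3) holds for all $p$ if $s>d/4$, and in particular if $d=s=2$. We define

$$R_n=\sup_{f\in\mathcal F}E_fI_n(p),\qquad V_n=\sup_{f\in\mathcal F}\bigl(\operatorname{Var}_fI_n(p)\bigr)^{1/2}.$$

The usual kernel and projection estimators have $R_n=O(r_n^p)$ and $V_n=O(w_n)$; see Lemma 5. A lower bound for $V_n$ requires some restriction on $R_n$, since $\hat f_n=f_0$ has $V_n=0$. The critical order of the risk is

$$\rho_n=\begin{cases}r_n^{p},&1\le p<4,\\ r_n^{p-m},&p\ge4.\end{cases} \tag{1.3}$$

**THEOREM 1.** *Let $1\le p<\infty$ and assume* (C1) *and* (C2).

(i) *If* (C3) *holds, then every sequence of estimators with $R_n\to0$ and $R_n=O(\rho_n)$ satisfies*
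$$\liminf_{n\to\infty}V_n/w_n>0.$$

(ii) *If $p\notin\{4,6,8,\dots\}$, then there is $\beta>0$ such that, for every sequence $1\le\lambda_n\le n^\beta$, there are estimators with*
$$R_n=O(\lambda_n\rho_n)\qquad\text{and}\qquad V_n=O(\lambda_n^{-\beta}w_n).$$

For $p<4$, therefore, the order $w_n$ can be improved as soon as the risk is allowed to exceed its optimal order by a factor tending to infinity. For $p\ge4$ the cost is much higher. If $d=s=2$ and $p=5$, the optimal risk is $n^{-5/3}$, yet no estimator with risk $O(n^{-1/3})$ improves on $w_n$. For even $p\ge4$ we have $\rho_n=1$, which leads to the following result.

**COROLLARY.** *Let $1\le p<\infty$ and assume* (C1)–(C3). *Estimators with $R_n\to0$ and $V_n=o(w_n)$ exist if and only if $p\notin\{4,6,8,\dots\}$.*

For rate-optimal estimators the lower bound holds in probability, for all $s$ and $d$. It survives the subtraction of both an arbitrary functional of $f$ and an arbitrary statistic.

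**THEOREM 2.** *Let $1\le p<\infty$ and assume* (C1) *and* (C2). *Suppose that $\sup_{f\in\mathcal F}E_f\int_A|\hat f_n-f|=O(r_n)$, as is the case if $R_n=O(r_n^p)$. Then there is $c>0$ such that, for all real functionals $e_n$ and statistics $T_n$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}P_f\{|I_n(p)-e_n(f)-T_n|>cw_n\}\ge c.$$

The last result shows that (C3) cannot be omitted from Theorem 1.

**THEOREM 3.** *Assume* (C1) *and* (C2). *If $p=4$ and $d>4s$, then there are estimators with $R_n\to0$ and $V_n=o(w_n)$.*

For $s=2$ and $p=4$, then, the order $w_n$ is the best possible among all uniformly consistent estimators when $d\le7$, and it is not when $d\ge9$.

The main step is Lemma 3. It shows that if $V_n$ is small, then a certain average of $m$th derivatives of the risk function is almost the same at all resolutions between $h_n$ and $1$. Its proof combines the refinement equation of $B$-splines with information inequalities of the type of Bhattacharyya (1946) and with integration by parts against a prior, as in the van Trees inequality [Gill and Levit (1995)]. Theorem 2 uses a product prior in the manner of Assouad (1983) and a second, conditionally independent sample. Even exponents also play a special role in the different problem of estimating an $L_p$-norm [Lepski, Nemirovski and Spokoiny (1999)].

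The estimators in Theorem 1(ii) and Theorem 3 are counterexamples and are not meant for use. For estimators that do not satisfy the hypothesis of Theorem 2, our lower bound concerns the variance only. We do not determine the critical order of the risk when (C3) fails.

## 2. Proofs

Lemmas 1–3 give the lower bounds and Lemmas 4–7 give the constructions. We write $h=h_n$ and $r=r_n$, so that $nh^dr^2=1$. The letters $C$ and $c$ denote positive constants, not always the same, which do not depend on $n$, $f$ or the estimator. We take $n$ large throughout. Whenever $A$ is divided into cubes of a prescribed side $H\le1$, we replace $H$ by $1/\lceil1/H\rceil$, which changes it by a factor of at most 2.

Choose a closed cube $U$ containing $A$ in its interior and $c_0>0$ such that $f_0\ge2c_0$ on $U$. For the lower bounds we may decrease $\delta$, so in Lemmas 1–3 we assume $\delta\le c_0$. Then $f\ge c_0$ on $U$ for all $f\in\mathcal F$. Let $\mathcal F_1$ be the set of densities with $\|f-f_0\|_{(s)}\le\delta/2$. A *perturbation* is a function $G$ supported in $U$ with $\int G=0$ and $\|G\|_{(s)}\le\delta/2$. Thus $f_0+G\in\mathcal F_1$, and $f_1+G\in\mathcal F$ for $f_1\in\mathcal F_1$. When $f$ is random, $E$ and $P$ refer to the joint law of $f$ and a sample from $f$.

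**LEMMA 1.** *Let $q=1$ if $p$ is an even integer, and let $0<q\le1$ otherwise. For every $M>0$ there are $c>0$ and, for all large $n$, a random perturbation $G$ with finitely many values which has the following property. If $f_1\in\mathcal F_1$, $f=f_1+G$ and*
$$E\int_A|\hat f_n-f|^q\le Mr^q, \tag{2.1}$$
*then $P\{|I_n(p)-e(f)-T|>cw_n\}\ge c$ for every functional $e$ and statistic $T$.*

PROOF. Let $k=p-1$ if $p$ is even and $k=\lceil p\rceil$ otherwise, and define
$$u(y)=\sum_{i=0}^k(-1)^i\binom ki|y-i|^p.$$
If $p$ is even, $u$ is a polynomial of degree one. Otherwise $u$ is bounded and Lipschitz, because $k\ge p$, and it is not infinitely differentiable at $0$. In both cases $u$ is not constant and
$$|u(y)-u(y')|\le C|y-y'|^q. \tag{2.2}$$
Fix $y_0,y_1$ with $u(y_1)-u(y_0)=3\kappa>0$, and let $Y=\{0,\dots,k\}\cup\{y_0,y_1\}$.

Divide $A$ into $N=H^{-d}$ cubes $Q_j=x_j+[0,H]^d$, where $H=\Lambda h$ and the constant $\Lambda\ge1$ is chosen below. Let $\varphi\not\equiv0$ be a smooth function with support in $(0,1)^d$ and integral zero. Put
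$$\varphi_j(x)=H^s\varphi((x-x_j)/H),\qquad G=\sum_j\theta_j\varphi_j,\qquad f_\theta=f_1+G,$$
where the $\theta_j$ are independent and uniform on $Y$. After multiplying $\varphi$ by a small constant, independent of $\Lambda$, $G$ is a perturbation.

Denote the sample by $\mathbf X$. Let $v=\int|\varphi_j|^p=cH^{sp+d}$ and
$$\ell_j(\mathbf X,y)=\frac1v\int_{Q_j}|\hat f_n-f_1-y\varphi_j|^p,\qquad \Gamma_j(\mathbf X)=\sum_{i=0}^k(-1)^i\binom ki\ell_j(\mathbf X,i).$$
Then $I_n(p)=v\sum_j\ell_j(\mathbf X,\theta_j)$ and
$$\Gamma_j=\frac1v\int_{\{\varphi_j\ne0\}}|\varphi_j|^p\,u\Bigl(\theta_j+\frac{\hat f_n-f_\theta}{\varphi_j}\Bigr).$$
By (2.2), $|\Gamma_j-u(\theta_j)|\le CH^{-sq-d}\int_{Q_j}|\hat f_n-f_\theta|^q$. Hence (2.1) gives
$$\frac1N\sum_jP\{|\Gamma_j-u(\theta_j)|>\kappa\}\le CM\Lambda^{-sq}\le\frac1{4|Y|} \tag{2.3}$$
for a sufficiently large $\Lambda$, which is now fixed.

Call a pair $(j,\theta)$ *bad* if $P_\theta\{|\Gamma_j-u(\theta_j)|>\kappa\}>1/2$. By (2.3), the proportion of bad pairs is at most $1/(2|Y|)$. Call $(j,\theta)$ *good* if $\theta_j=y_0$ and neither $(j,\theta)$ nor $(j,\theta^*)$ is bad, where $\theta^*$ is obtained by changing $\theta_j$ to $y_1$. The proportion of good pairs is at least $1/|Y|-1/(2|Y|)=1/(2|Y|)$.

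If $\theta$ and $\theta'$ differ in one coordinate, then
$$E_\theta(dP_{\theta'}/dP_\theta)^2\le(1+CH^{2s+d})^n\le C_1. \tag{2.4}$$
For a good pair, the Cauchy–Schwarz inequality therefore gives $P_\theta\{|\Gamma_j-u(y_1)|\le\kappa\}\ge1/(4C_1)$. Let $\mathbf X'$ be a second sample from $f_\theta$, independent of $\mathbf X$ given $\theta$. For a good pair we obtain
$$P_\theta\{|\Gamma_j(\mathbf X)-\Gamma_j(\mathbf X')|\ge\kappa\}\ge1/(8C_1). \tag{2.5}$$

The likelihood is a product of factors each involving at most one $\theta_j$. Hence, given $(\mathbf X,\mathbf X')$, the $\theta_j$ are independent, with distributions $\pi_j$, say. We have $\pi_j(y)=L_y/\sum_{y'}L_{y'}$, where $L_y$ is the likelihood ratio of the two samples for changing $\theta_j$ to $y$. Now $E_\theta L_y=1$, and $E_\theta L_y^{-1}\le C_1^2$ by (2.4). By Markov's inequality there is $\varepsilon>0$ such that
$$P_\theta\{\min_y\pi_j(y)<\varepsilon\}\le1/(16C_1). \tag{2.6}$$
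Call $j$ *active* if $|\Gamma_j(\mathbf X)-\Gamma_j(\mathbf X')|\ge\kappa$ and $\min_y\pi_j(y)\ge\varepsilon$. This property depends only on the two samples. By (2.5) and (2.6), the expected number of active indices is at least $2c_1N$ for some $c_1>0$. So with probability at least $c_1$ there are at least $c_1N$ of them.

Condition on two samples for which this happens. The variables $\xi_j=\ell_j(\mathbf X,\theta_j)-\ell_j(\mathbf X',\theta_j)$ are then independent. Let $\mathcal Q(\xi,t)=\sup_xP\{x\le\xi\le x+t\}$ be the concentration function for the conditional law. If $j$ is active, two of the possible values of $\xi_j$ differ by at least $2^{1-k}\kappa$, and hence $\mathcal Q(\xi_j,2^{-k}\kappa)\le1-\varepsilon$. The Kolmogorov–Rogozin inequality [Petrov (1975), Chapter III] states that, for independent variables,
$$\mathcal Q\Bigl(\sum_j\xi_j,t\Bigr)\le\frac{Ct}{t_0}\Bigl(\sum_j\bigl(1-\mathcal Q(\xi_j,t_0)\bigr)\Bigr)^{-1/2},\qquad 0<t_0\le t.$$
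It gives $\mathcal Q(\sum_j\xi_j,4c_2N^{1/2})\le1/2$ for a small $c_2>0$.

Let $Z$ and $Z'$ be the values of $I_n(p)-e(f_\theta)-T$ for the two samples. The functional $e$ cancels in
$$Z-Z'=v\sum_j\xi_j-T(\mathbf X)+T(\mathbf X').$$
Consequently $P\{|Z-Z'|>2c_2vN^{1/2}\}\ge c_1/2$. Since $Z$ and $Z'$ have the same law, $P\{|Z|>c_2vN^{1/2}\}\ge c_1/4$. Finally, $vN^{1/2}=cH^{sp+d/2}\ge cw_n$. □

Next consider a finite-dimensional family $f_\theta=f_1+\sum_j\theta_j\psi_j\in\mathcal F$, with $\theta$ in a box. The $\psi_j$ are bounded, are supported in $U$ and have integral zero. Assuming $R_n<\infty$, we define
$$\Phi(\theta,\theta')=E_\theta\int_A|\hat f_n-f_{\theta'}|^p.$$
This is a polynomial in $\theta$ whose coefficients are $m$ times continuously differentiable in $\theta'$. Let $D_j$ and $D_j'$ denote differentiation with respect to $\theta_j$ and $\theta_j'$. We write $\overline F(\theta)=F(\theta,\theta)$, and $\partial_j$ for differentiation of functions of $\theta$ alone. Thus $\partial_j\overline F=\overline{(D_j+D'_j)F}$.

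**LEMMA 2.** *Let $J$ be a set of indices such that*
$$\int\Bigl(\sum_{j\in J}t_j\psi_j\Bigr)^2\le CH^d\sum_{j\in J}t_j^2\qquad\text{for all }(t_j). \tag{2.7}$$
*Then, for $1\le a\le m$ and every $\theta$,*
$$\sum_{\alpha\in J^a}\bigl(\overline{D^\alpha\Phi}(\theta)\bigr)^2\le CV_n^2(nH^d)^a,\qquad D^\alpha=D_{\alpha_1}\cdots D_{\alpha_a}.$$

PROOF. Differentiating the likelihood, we get $\overline{D^\alpha\Phi}(\theta)=E_\theta\{I_n(p)U_\alpha\}$, where
$$U_\alpha=\sum_{i_1,\dots,i_a\text{ distinct}}\ \prod_{b=1}^a\frac{\psi_{\alpha_b}(X_{i_b})}{f_\theta(X_{i_b})}.$$
For any array $(t_\alpha)$, the sum $\sum t_\alpha U_\alpha$ is a completely degenerate $U$-statistic. It has mean zero, and its variance is at most $a!\,n^a$ times the second moment of its kernel. Applying (2.7) in each variable and using $f_\theta\ge c_0$ on $U$, we bound this variance by $C(nH^d)^a\sum t_\alpha^2$. Now take $t_\alpha=\overline{D^\alpha\Phi}(\theta)$ and apply the Cauchy–Schwarz inequality to the covariance of $I_n(p)$ and $\sum t_\alpha U_\alpha$. □

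**LEMMA 3.** *Let $p\ge4$ and $d<2s(m-2)$. There is a random perturbation $G'$ such that, for every $f_1\in\mathcal F_1$ and every estimator, with $f=f_1+G'$,*
$$E\int_A|\hat f_n-f|^{p-m}\le CR_n+Cr^{p-m}V_n/w_n. \tag{2.8}$$
*If $p=m$, the left side is to be read as $1$.*

PROOF. We may assume that $R_n$ and $V_n$ are finite.

*The prior.* Let $B$ be the $\nu$-fold convolution of the indicator of $[0,1]^d$, where $\nu=2\lceil s\rceil+3$. This tensor product $B$-spline is positive exactly on $(0,\nu)^d$, and it satisfies
$$\sum_{z\in\mathbb Z^d}B(x-z)=1,\qquad B(x)=\sum_{z\in\{0,\dots,\nu\}^d}\ \prod_{a=1}^d2^{1-\nu}\binom\nu{z_a}\,B(2x-z).$$
The coefficients in the second identity sum to one over each residue class modulo 2. Each univariate factor of $B$ is a multiple of $x^{\nu-1}$ on $[0,1]$ and is symmetric about $\nu/2$. Hence $B^{1/2}$ has $\lceil s\rceil$ continuous derivatives.

Put $H_l=2^{-l}$ for $l_0\le l\le l_1$. Here $h/2<H_{l_1}\le h$, and $l_0\ge0$ is a constant so large that every cube of side $\nu H_{l_0}$ meeting $A$ lies in $U$. Let $\varphi_j$, $j\in J_l$, be those functions $B^{1/2}(2^lx-z)$, $z\in\mathbb Z^d$, which do not vanish identically on $A$. We take the index sets $J_l$ to be disjoint, and we note that $|J_l|\le CH_l^{-d}$. On $A$ we have
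$$\sum_{j\in J_l}\varphi_j^2=1,\qquad \varphi_i^2=\sum_{j\in J_{l+1}}c_{ij}\varphi_j^2\quad(i\in J_l). \tag{2.9}$$
With $O_j=\{\varphi_j>0\}$, the coefficients satisfy
$$c_{ij}\ge0,\qquad\sum_{i\in J_l}c_{ij}=1,\qquad c_{ij}>0\ \Rightarrow\ O_j\subset O_i. \tag{2.10}$$

Fix a smooth density $\chi$ supported in $U\setminus A$ and let $\psi_j=\varphi_j-\chi\int\varphi_j$. Then $\psi_j=\varphi_j$ on $A$. The sets $O_j$ of one level have bounded overlap, so (2.7) holds with $J=J_l$ and $H=H_l$. For the same reason, $\|\sum_{J_l}\theta_j\psi_j\|_{(s)}\le CH_l^{-s}\max|\theta_j|$. Define
$$b_l=c_3H_l^s\bigl(1+\min(l-l_0,l_1-l)\bigr)^{-2}.$$
Let the $\theta_j$ be independent, and for $j\in J_l$ let $\theta_j/b_l$ have density proportional to $(1-t^2)^{2m}$ on $[-1,1]$. If $c_3$ is small, then $G'=\sum_l\sum_{j\in J_l}\theta_j\psi_j$ is a perturbation.

*Error terms.* Let $\pi$ be the density of $\theta$ and write $\|F\|=(EF(\theta)^2)^{1/2}$. Suppose that $\partial^\gamma$ is a derivative of order $a\le m$ in coordinates from $J_l\cup J_{l+1}$, where $J_{l_1+1}=\emptyset$. The numbers $b_l$ at adjacent levels are of the same order, so $\|\partial^\gamma\pi/\pi\|\le Cb_l^{-a}$. Integration by parts produces no boundary terms and gives
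$$|E\,\partial^\gamma F|\le Cb_l^{-a}\|F\|. \tag{2.11}$$

Call a list of tuples *sparse at level $l$* if each tuple is taken entirely from $J_l$ or entirely from $J_{l+1}$, and each index occurs in at most $C$ members of the list. Such a list has at most $CH_l^{-d}$ members. For a sparse list of $a$-tuples, Lemma 2 and the Cauchy–Schwarz inequality give
$$\sum_\alpha\|\overline{D^\alpha\Phi}\|\le CV_nH_l^{-d/2}(nH_l^d)^{a/2}. \tag{2.12}$$

Let
$$K[g](\theta)=p(p-1)E_\theta\int_A|\hat f_n-f_\theta|^{p-2}g.$$
Since $\overline{D_i'D_j'\Phi}=K[\varphi_i\varphi_j]$, we have the identity
$$\partial_i\partial_j\overline\Phi=K[\varphi_i\varphi_j]+\partial_i\overline{D_j\Phi}+\partial_j\overline{D_i\Phi}-\overline{D_iD_j\Phi}.$$
Let $(i,j)$ run through a list which is sparse at level $l$. With each member associate any derivative $\partial^\gamma$ of order $m-2$ in coordinates from $J_l\cup J_{l+1}$. By (2.11) and (2.12),
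$$\sum\bigl|E\,\partial^\gamma\partial_i\partial_j\overline\Phi-E\,\partial^\gamma K[\varphi_i\varphi_j]\bigr|\le C\Delta_l, \tag{2.13}$$
where
$$\Delta_l=V_n\bigl(n^{1/2}b_l^{1-m}+nH_l^{d/2}b_l^{2-m}\bigr).$$

*Comparison of adjacent levels.* Put $k=m/2$. Call $\mathbf j=(j_1,\dots,j_k)\in J_l^k$ *linked* if the sets $O_{j_1},\dots,O_{j_k}$ intersect pairwise. Define
$$T(\mathbf j)=E\,\partial_{j_1}^2\cdots\partial_{j_k}^2\overline\Phi,\qquad S_l=\sum_{\mathbf j\in J_l^k\text{ linked}}T(\mathbf j).$$
We show that
$$|S_l-S_{l+1}|\le C\Delta_l,\qquad l_0\le l<l_1. \tag{2.14}$$

By (2.9), $K[\varphi_i^2]=\sum_jc_{ij}K[\varphi_j^2]$. Two applications of (2.13) therefore allow us to replace one factor $\partial_i^2$, $i\in J_l$, in every term of $S_l$ by $\sum_jc_{ij}\partial_j^2$, with total error $O(\Delta_l)$. We do this for the $k$ factors in turn. In every term that arises, the sets $O_j$ involved lie within distance $CH_l$ of one another. Each index thus occurs in a bounded number of terms, so all the lists used are sparse. The result is
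$$S_l=\sum_{\mathbf j\in J_{l+1}^k}c(\mathbf j)T(\mathbf j)+O(\Delta_l),\qquad c(\mathbf j)=\sum_{\mathbf i\in J_l^k\text{ linked}}\ \prod_{a=1}^kc_{i_aj_a}.$$

By (2.10), $0\le c(\mathbf j)\le1$. If $\mathbf j$ is linked, then every $\mathbf i$ with $\prod_ac_{i_aj_a}>0$ is linked, and so $c(\mathbf j)=1$. If $\mathbf j$ is not linked, then $\varphi_{j_a}\varphi_{j_b}=0$ for some $a\ne b$. In this case we write $T(\mathbf j)=E\,\partial^\gamma\partial_{j_a}\partial_{j_b}\overline\Phi$ and use (2.13) with $K[0]=0$. The tuples with $c(\mathbf j)>0$ form a sparse list, so those which are not linked contribute $O(\Delta_l)$ in total. This proves (2.14).

*Summation over the levels.* Put $t=l_1-l$. Then $H_l\le2^th$ and $b_l\ge c2^{ts}r(1+t)^{-2}$. Since $nh^dr^2=1$,
$$\Delta_l\le CV_nh^{-d/2}r^{-m}(1+t)^{2m}\bigl(2^{-ts(m-1)}+2^{-t(s(m-2)-d/2)}\bigr).$$
This is summable in $t$ because $d<2s(m-2)$. At the coarsest level, $b_{l_0}$ and $|J_{l_0}|$ are constants and $0\le\overline\Phi\le R_n$, so (2.11) gives $|S_{l_0}|\le CR_n$. Hence
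$$|S_{l_1}|\le CR_n+CV_nh^{-d/2}r^{-m}. \tag{2.15}$$

*The finest level.* Substitute $D_j'=(D_j+D_j')-D_j$ in $\overline{(D'_{j_1})^2\cdots(D'_{j_k})^2\Phi}$ and expand. We obtain $\partial_{j_1}^2\cdots\partial_{j_k}^2\overline\Phi$ and a bounded number of terms $\pm\partial^\gamma\overline{D^\alpha\Phi}$, where $D^\alpha$ has order $a\ge1$ and $\partial^\gamma$ has order $m-a$. Take expectations and sum over linked $\mathbf j\in J_{l_1}^k$. By (2.11) and (2.12), the terms with $a\ge1$ contribute at most
$$C\sum_{a=1}^mr^{a-m}V_nh^{-d/2}(nh^d)^{a/2}\le CV_nh^{-d/2}r^{-m}.$$
On the other hand,
$$\overline{(D'_{j_1})^2\cdots(D'_{j_k})^2\Phi}=p(p-1)\cdots(p-m+1)\,E_\theta\int_A|\hat f_n-f_\theta|^{p-m}\prod_{a=1}^k\varphi_{j_a}^2.$$
The last product vanishes unless $\mathbf j$ is linked, and by (2.9) its sum over all $\mathbf j$ is $1$ on $A$. Thus
$$p(p-1)\cdots(p-m+1)\,E\int_A|\hat f_n-f|^{p-m}=S_{l_1}+O(V_nh^{-d/2}r^{-m}).$$
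Now (2.8) follows from (2.15), because $h^{-d/2}r^{-m}=r^{p-m}/w_n$. □

We turn to the constructions. The next lemma lets us assign a probability distribution to each point of $A$ in place of a single value. The idea is the elimination of randomization of Dvoretzky, Wald and Wolfowitz (1951).

**LEMMA 4.** *Fix $n$. Let $z_i(x)$ and $\mu_i(x)\ge0$, with $\sum_i\mu_i(x)=1$, be finitely many bounded measurable functions of $x\in A$ and the sample. Put*
$$L_n(f)=\int_A\sum_i\mu_i(x)|z_i(x)-f(x)|^p\,dx.$$
*There is an estimator such that $|I_n(p)-L_n(f)|\le e^{-n}$ for all samples and all $f\in\mathcal F$.*

PROOF. Divide $A$ into small congruent cubes $Q$. On $Q$, let $\hat f_n(x)$ be the quantile function of the distribution $|Q|^{-1}\int_Q\sum_i\mu_i(t)\delta_{z_i(t)}\,dt$, evaluated at the first coordinate of $x$ rescaled to $(0,1)$. If $f$ is replaced by a function which is constant on each $Q$, then $I_n(p)$ and $L_n(f)$ coincide. The class $\mathcal F$ is uniformly bounded and equicontinuous, so the error of this replacement tends to zero uniformly as the cubes shrink. □

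Let $\Pi_H$ be the orthogonal projection of $L_2(A)$ onto the functions which are polynomials of degree less than $s$ on each cube of the partition with side $H$. Its kernel $\Pi_H(x,y)$ is bounded by $CH^{-d}$ and vanishes unless $x$ and $y$ lie in the same cube. Taylor's formula gives $\sup_A|f-\Pi_Hf|\le CH^s$ on $\mathcal F$. We define
$$g_H(x)=\frac1n\sum_{i=1}^n\Pi_H(x,X_i).$$

**LEMMA 5.** *Let $f\in\mathcal F$. For $i=1,2$, let $nH_i^d\ge1$, let $\gamma_i$ be a nonrandom function, and put*
$$Z_i=g_{H_i}-\gamma_i,\qquad\sigma_i=(nH_i^d)^{-1/2}+\sup_A|\Pi_{H_i}f-\gamma_i|.$$
*Then $E|Z_i(x)|^t\le C\sigma_i^t$ for each fixed $t\ge0$. Let $F(x,z_1,z_2)$ be bounded at $z=0$ and locally Lipschitz in $z$, with $|\nabla_zF|\le M(|z_1|,|z_2|)$ almost everywhere, where $M$ is a sum of at most two terms $az_i^t$ with $a,t\ge0$. Then*
$$\operatorname{Var}\int_AF(x,Z_1(x),Z_2(x))\,dx\le Cn^{-1}M(\sigma_1,\sigma_2)^2,$$
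*where $C$ may depend on the exponents in $M$ but not on its coefficients.*

PROOF. The moment bound follows from Rosenthal's inequality. Let $W$ be the integral, and let $Z_i'$ and $W'$ be obtained by deleting the summand containing $X_1$. The difference $Z_i-Z_i'$ depends only on $X_1$, is bounded by $C/(nH_i^d)\le C\sigma_i$, and has $L_1(A)$-norm at most $C/n$. Moreover,
$$|W-W'|\le\int_A\bigl(|Z_1-Z_1'|+|Z_2-Z_2'|\bigr)\,M\bigl(|Z_1'|+C\sigma_1,|Z_2'|+C\sigma_2\bigr).$$
The second factor is independent of $X_1$. Minkowski's inequality, applied conditionally on $X_1$, gives $E(W-W')^2\le Cn^{-2}M(\sigma_1,\sigma_2)^2$. The inequality $\operatorname{Var}W\le nE(W-W')^2$ of Efron and Stein (1981) completes the proof. □

If $\gamma_i=f$ and $H_i\ge h/2$, then $\sigma_i\le CH_i^s$. Taking $F=|z_1|^p$, we see that $g_h$ has $R_n=O(r^p)$ and $V_n=O(w_n)$. The same proof applies to a kernel estimator with bandwidth $h$, if the kernel is bounded and compactly supported, has integral one, and has vanishing moments of all positive orders less than $s$.

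In the next two lemmas the constants do not depend on $\Lambda$.

**LEMMA 6.** *Suppose that $p$ is not an even integer and $1\le\Lambda\le r^{-1/2}$. There is an estimator with*
$$R_n\le C\Lambda^{p-m}r^{p-m},\qquad V_n\le C\Lambda^{p-m-2}w_n.$$

PROOF. Put $a=\Lambda r\le1$ and $\kappa=a^{p-m}$. We write
$$\tfrac12\bigl(|a+t|^p+|a-t|^p\bigr)=P_a(t)+a^p\Psi(t/a),\qquad P_a(t)=\sum_{0\le l\le m,\ l\text{ even}}\binom pla^{p-l}t^l.$$
The coefficients of $P_a$ are $O(\kappa)$. Also $\Psi(0)=0$ and $|\Psi'(t)|\le C|t|^{m+1}$ almost everywhere. This follows from Taylor's formula for $|t|\le1/2$, and from $p<m+2$ for $|t|>1/2$.

We cancel $P_a$ by placing small masses at distant points. Let $y^*=\sup f_0+\delta$ and $y_i=y^*+1+i$, $0\le i\le m+1$. For $z\in[0,y^*]$ choose numbers $\tau_i(z)$ with $\sum_i\tau_i(z)=0$ such that the Taylor polynomial of degree $m$ of
$$y\mapsto\sum_i\tau_i(z)(y_i-y)^p$$
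at $y=z$ equals $-P_a(y-z)$. Up to nonzero factors, the rows of this linear system are $((y_i-z)^t)_i$ for $t=0,p-m,p-m+1,\dots,p$. These $m+2$ exponents are distinct because $p>m$. The matrix is therefore a nonsingular generalized Vandermonde matrix. It is smooth in $z$, and so $|\tau_i|+|\tau_i'|\le C_2\kappa$ on $[0,y^*]$.

Let $z=z(x)$ be the point of $[0,y^*]$ nearest to $g_h(x)$, and let $\mu=(1+(m+2)C_2\kappa)^{-1}$. In Lemma 4, give mass $\mu/2$ to each of $z\pm a$ and mass $\mu(C_2\kappa+\tau_i(z))$ to $y_i$. With $y=f(x)$, the integrand of $L_n(f)$ is
$$\mu C_2\kappa\sum_i(y_i-y)^p+\mu\bigl\{a^p\Psi((y-z)/a)+(y-z)^{m+1}\Omega(y,z)\bigr\}.$$
Here $|\Omega|+|\partial\Omega/\partial z|\le C\kappa$, by the integral form of the Taylor remainder.

The first term is nonrandom and is $O(\kappa)$. The second has expected absolute value at most $C(a^{p-m-2}r^{m+2}+\kappa)\le C\kappa$. As a function of $z_1=g_h(x)-y$, it has derivative bounded by
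$$C\bigl(a^{p-m-2}|z_1|^{m+1}+\kappa|z_1|^m\bigr).$$
By Lemma 5, the standard deviation of $L_n(f)$ is at most
$$Cn^{-1/2}\bigl(a^{p-m-2}r^{m+1}+\kappa r^m\bigr)=Cw_n\Lambda^{p-m-2}(1+\Lambda^2r).$$
Since $\Lambda^2r\le1$, the result follows from Lemma 4. □

For $2\le p<4$ we need a construction with smaller risk. It makes the $L_p$-error imitate the $L_2$-error of an oversmoothed projection estimator.

**LEMMA 7.** *Let $2\le p<4$ and $1\le\Lambda\le h^{-d/4}$. There is an estimator with*
$$R_n\le C\Lambda^{p+12s/d}r^p,\qquad V_n\le C\Lambda^{p-4}w_n.$$

PROOF. Let $c_p=p(p-1)/2$, $\zeta(t)=\exp(-(p-1)t^2)$ and
$$\Psi(t,z)=\tfrac12\bigl(|\zeta(t)+z|^p+|\zeta(t)-z|^p\bigr)-1-c_pz^2+2c_pt^2.$$
Near the origin, $\Psi$ is analytic and even in each variable, and its constant and quadratic terms vanish. Since $p<4$, it follows that on the whole plane
$$|\Psi(t,z)|\le C(|t|+|z|)^4,\qquad|\nabla\Psi(t,z)|\le C(|t|+|z|)^3. \tag{2.16}$$

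Put
$$H=\Lambda^{4/d}h,\qquad a=\Lambda r,\qquad b=\Lambda^{1+6s/d}r,\qquad\tau=(a^{2-p}+b^{2-p})^{-1}\le a^{p-2},$$
and let $u=g_h-g_H$. In Lemma 4, give mass $\tau a^{2-p}/2$ to each of $g_h\pm a$ and mass $\tau b^{2-p}/2$ to each of $g_H-u\pm b\zeta(u/b)$. Because
$$(f-g_h)^2+(f-g_H+u)^2-2u^2=2(f-g_H)^2,$$
we obtain
$$L_n(f)=\tau\Bigl\{a^2+b^2+2c_p\int_A(f-g_H)^2+\int_AF(g_h-f,\,g_H-f)\Bigr\}, \tag{2.17}$$
where
$$F(z_1,z_2)=a^2\Psi(0,z_1/a)+b^2\Psi\bigl((z_1-z_2)/b,\ (z_1-2z_2)/b\bigr).$$
By (2.16) and the moment bounds in Lemma 5, $EL_n(f)\le C\tau b^2\le C\Lambda^{p+12s/d}r^p$.

Next, $|\nabla F|\le C(a^{-2}|z_1|^3+b^{-2}|z_2|^3)$. The last integral in (2.17) therefore has standard deviation at most
$$Cn^{-1/2}(a^{-2}r^3+b^{-2}H^{3s})\le Cn^{-1/2}r\Lambda^{-2}.$$
By orthogonality, the other integral differs from $\int_A(g_H-\Pi_Hf)^2$ by a nonrandom quantity. Lemma 5 with $\gamma_2=\Pi_Hf$ bounds its standard deviation by
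$$Cn^{-1/2}(nH^d)^{-1/2}\le Cn^{-1/2}r\Lambda^{-2}.$$
We multiply by $\tau\le(\Lambda r)^{p-2}$ and apply Lemma 4. □

PROOF OF THEOREM 2. Apply Lemma 1 with $q=1$ and $f_1=f_0$. □

PROOF OF THEOREM 1. (i) For $p<4$ the result follows from Theorem 2, with $e_n(f)=E_fI_n(p)$ and $T_n=0$, and Chebyshev's inequality.

Let $p\ge4$ and suppose that $V_n/w_n\to0$ along a subsequence, to which we restrict $n$. If $p=m$, then (2.8) gives $1\le CR_n+o(1)$, which contradicts $R_n\to0$.

If $p>m$, put $q=\min(1,p-m)$. By (2.8), the assumption $R_n=O(r^{p-m})$ and Jensen's inequality, there is a constant $M$ such that
$$E\int_A|\hat f_n-f|^q\le Mr^q,\qquad f=f_1+G',$$
for every $f_1\in\mathcal F_1$. Let $G$ be the perturbation of Lemma 1 for this $M$, taken independent of $G'$. We use the last inequality with $f_1=f_0+G$ and average over $G$. By Fubini's theorem there is a value $g'$ of $G'$ such that (2.1) holds for $f=(f_0+g')+G$. Lemma 1, with $e(f)=E_fI_n(p)$ and $T=0$, now gives $V_n\ge cw_n$, a contradiction.

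(ii) If $p<2$, or if $p>4$ is not an even integer, use Lemma 6 with $\Lambda=\lambda_n^{1/(p-m)}$. If $2\le p<4$, use Lemma 7 with $\Lambda=\lambda_n^{1/(p+12s/d)}$. For sufficiently small $\beta$, these values of $\Lambda$ are in the permitted ranges and give the stated bounds. □

PROOF OF COROLLARY. If $p\in\{4,6,8,\dots\}$, then $\rho_n=1$ and Theorem 1(i) applies whenever $R_n\to0$. Otherwise $\rho_n$ is a negative power of $n$, and we take $\lambda_n=\log n$ for large $n$ in Theorem 1(ii). □

PROOF OF THEOREM 3. Fix $H$ with $1/H$ an integer, and write $\Pi=\Pi_H$, $v=f-\Pi f$ and $\eta=\Pi(v^3)$. Then $\sup_A|\eta|\le\sigma^3$, where $\sigma=C_3H^s$ and $C_3$ does not depend on $H$. Other constants may depend on $H$ unless we say otherwise.

We first construct, from the second half of the sample, an estimator $\hat\eta$ in the range of $\Pi$ such that
$$\sup_A|\hat\eta|\le\sigma^3,\qquad\sup_{f\in\mathcal F}E_f\int_A(\hat\eta-\eta)^2=o(r^6). \tag{2.18}$$
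The coordinates of $\eta$ in a basis of the range of $\Pi$ are fixed polynomials in finitely many bounded quantities $\int_QPf^j$. Here $1\le j\le3$, $Q$ is a cube of the partition and $P$ is a polynomial. It suffices to estimate each of these quantities with mean square error $o(r^6)$. We can then truncate the estimates, substitute them, and project in $L_2(A)$ onto the convex set of functions in the range of $\Pi$ which are bounded by $\sigma^3$.

For $j=3$ we use two resolutions, following the approach of Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008). Take nested dyadic refinements of the partition, with sides $H_1$ of order $h^{1+\varepsilon}$ and $H_2$ of order $h^{3/2+\varepsilon}$. Put $f_{[i]}=\Pi_{H_i}f$. We have
$$f^3=(f-f_{[1]})^3+3f^2f_{[1]}-3ff_{[1]}^2+f_{[1]}^3.$$
On each cube of side $H_1$, the polynomial $f_{[1]}$ is within $CH_1^s$ of a Taylor polynomial of $f$, and so its derivatives are uniformly bounded. Hence $Pff_{[1]}$ is within $CH_2^s$ of the range of $\Pi_{H_2}$. By orthogonality, $\int_QPff_{[1]}(f-f_{[2]})=O(H_2^{2s})$. It follows that
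$$\int_QPf^3=\int_QP\bigl(3ff_{[2]}f_{[1]}-3ff_{[1]}^2+f_{[1]}^3\bigr)+O(H_1^{3s}+H_2^{2s}).$$

The integral on the right is estimated without bias by a linear combination of $U$-statistics with kernels
$$(P1_Q)(x_1)\Pi_{H_i}(x_1,x_2)\Pi_{H_1}(x_1,x_3)\quad(i=1,2),\qquad\int_QP(x)\prod_{a=1}^3\Pi_{H_1}(x,x_a)\,dx.$$
The conditional expectations of these kernels given one, two and three arguments have second moments $O(1)$, $O(H_2^{-d})$ and $O(H_1^{-d}H_2^{-d})$, respectively. By Hoeffding's variance formula, the mean square error is at most
$$C\bigl(H_1^{6s}+H_2^{4s}+n^{-1}+n^{-2}H_2^{-d}+n^{-3}H_1^{-d}H_2^{-d}\bigr). \tag{2.19}$$
As powers of $h$, these five terms have exponents
$$6s+6s\varepsilon,\quad6s+4s\varepsilon,\quad2s+d,\quad4s+d/2-d\varepsilon,\quad6s+d/2-2d\varepsilon.$$
Since $d>4s$, all of them exceed $6s$ for small $\varepsilon>0$. For $j=2$ we use the kernel $(P1_Q)(x_1)\Pi_{H_2}(x_1,x_2)$, which gives bias $O(H_2^{2s})$ and variance $O(n^{-1}+n^{-2}H_2^{-d})$. For $j=1$ we use a sample mean. Both errors are bounded by (2.19), and (2.18) is proven.

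Now compute $g_H$ from the first half of the sample and let $\xi=g_H-\Pi f$. In Lemma 4, give the points $g_H+i\sigma$, $i=-2,\dots,2$, the masses
$$\frac15+\frac{\hat\eta}{12\sigma^3}\,t_i,\qquad(t_{-2},\dots,t_2)=(-1,2,0,-2,1).$$
These are positive. The first four moments of the displacement $i\sigma$ are $0$, $2\sigma^2$, $\hat\eta$ and $34\sigma^4/5$. Thus
$$L_n(f)=\int_A\bigl\{(v-\xi)^4+12\sigma^2(v-\xi)^2-4\hat\eta(v-\xi)\bigr\}+\tfrac{34}5\sigma^4.$$
The function $v$ is orthogonal to $\xi$ and $\hat\eta$, and $\int_Av^3\xi=\int_A\eta\xi$. Therefore
$$L_n(f)=\Bigl\{\int_A(v^4+12\sigma^2v^2)+\tfrac{34}5\sigma^4\Bigr\}+4\int_A(\hat\eta-\eta)\xi+O\bigl(\sup_A\xi^2+\sup_A\xi^4\bigr).$$

The term in braces is nonrandom and at most $C_4H^{4s}$, with $C_4$ independent of $H$. By independence and (2.18), the second term has root mean square $o(n^{-1/2}r^3)=o(w_n)$. Since $\xi$ is a centered mean of bounded vectors in a fixed finite-dimensional space, the last term has root mean square $O(n^{-1})$. This is $o(w_n)$ because $d>4s$. All these bounds are uniform on $\mathcal F$.

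For each fixed $H$, Lemma 4 thus yields estimators with $\limsup R_n\le C_4H^{4s}$ and $V_n=o(w_n)$. Letting $H$ tend to zero sufficiently slowly with $n$ completes the proof. □
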